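# The Units of a Multiplex and the Significance of Its Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract:** The supra-adjacency matrix of a multiplex joins the copies of a node by links of weight one, so its eigenvector centrality depends on the units in which the layers are recorded. We ask how large a choice of units can make the $t$-statistic of community-based centrality when centrality has no effect. With $N$ nodes, $R\to\infty$ communities of comparable size and $d$ adjustable units, the worst-case value of its square is $\{1+o_P(1)\}R(1-N^{-2(d+1)/R})$. Choosing $d$ units can thus be worth a search through $N^{d+1}$ unrelated regressors, and the coupling weight alone can be worth $N^2$. The upper bound has a finite-sample form valid for every multiplex. The lower bound needs only arbitrarily small changes of units. With many communities, the same value is the exact detection boundary. A relative spectral gap $\gamma$ gives the bound $d\log(1/\gamma)$, which is sharp when $\gamma\to0$ and $\gamma\ge R^{-2}$.

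*Key words and phrases:* Eigenvector centrality, multiplex networks, network regression, post-selection inference, spectral gap.

## 1. Introduction

Han, Wang and Ying (2023), henceforth HWY, regress a node-level response on a community-based centrality $Z$. It is obtained by averaging the leading eigenvector of a supra-adjacency matrix over layers and communities. They study the role of the overall scale $a_N$ of this eigenvector and prove that the coefficient of $Z$ is asymptotically normal.

Their model contains a second kind of scale. The layers of a multiplex may count messages, passengers or dollars, while the links between layers have weight one. Recording a layer in cents instead of dollars changes the direction of $Z$. HWY rescale layers to a common range in their simulations, and every analyst must make some such choice. The $t$-statistic is invariant to $a_N$ but not to this choice. We ask how much significance the choice can produce, and which critical value protects against it.

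The theory of regression on network eigenvectors (Le and Li, 2022; Cai, 2022; HWY) fixes the definition of the regressor in advance. Taylor, Porter and Mucha (2021) treat interlayer coupling as a tuning parameter and derive the weak and strong coupling limits of centrality. Noschese and Reichel (2025) study the sensitivity of Perron eigenpairs. Auerbach, Auerbach and McKenzie (2026) address a different selection problem, in which groups of nodes are chosen from the network.

Our problem has a parameter that is present only under the alternative (Hotelling, 1939; Davies, 1977). Its answer depends on the size of the set of attainable regressors. The bound of Scheffé (1953) allows every direction. Sharp bounds for finite lists of regressors appear in Berk et al. (2013) and Zhang (2017), and the function $R(1-n^{-2/R})$ for a list of length $n$ comes from that literature. The covering bound of Zhang and Kileel (2023), applied to the polynomial map used below, gives metric entropy about $(d+2)\log N+\frac32(d+1)\log R$. None of these results says which sets of regressors a nonnegative multiplex can produce, and we know of no earlier lower bound for this question.

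We make three contributions. First, we show that an arbitrarily small range of $d$ units can hold a prescribed family of about $N^{d+1}$ centrality vectors. Second, we prove a matching upper bound and deduce the sharp critical value and detection boundary. Third, we quantify the protection given by a spectral gap, improving the Davis–Kahan bound by a factor of two that is best possible.

Section 2 sets up the problem and Section 3 states the results. Section 4 solves an example exactly, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Multiplex networks with adjustable units

**Definition 1.** A *multiplex* consists of $L\ge2$ symmetric nonnegative $N\times N$ matrices $A^{(1)},\dots,A^{(L)}$, with diagonal entries allowed. Unless stated otherwise it is *connected*, meaning that $\sum_\ell A^{(\ell)}$ is irreducible.

Write $[n]=\{1,\dots,n\}$. The layers fall into $d$ classes, and layers in one class share a unit. Let $\pi(\ell)\in[d]$ be the class of layer $\ell$, numbered so that $\pi(c)=c$ for $c\le d$. For $\kappa\in(0,\infty)^d$ the supra-adjacency matrix is
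$$
B(\kappa)=\operatorname{diag}\big(\kappa_{\pi(1)}A^{(1)},\dots,\kappa_{\pi(L)}A^{(L)}\big)+(J_L-I_L)\otimes I_N ,
$$
where $J_L$ is the all-ones matrix. HWY's multiplex corresponds to $\kappa=\mathbf 1$. Taking $d=1$ is equivalent to tuning the coupling weight, and $d=L$ gives each layer its own unit.

### 2.2 Eigenvector centrality with community structure

Let $\lambda_1(\kappa)>\lambda_2(\kappa)$ be the two largest eigenvalues of $B(\kappa)$. Its positive unit eigenvector $v$ has blocks $v_1,\dots,v_L\in\mathbb R^N$, with entries $v_{i\ell}$. Put $s=\sum_\ell v_\ell$ and $\mu=\lambda_1+1$. Then $\mu>L$, $1\le\|s\|_2\le\sqrt L$, and
$$
\mu v_\ell=\kappa_{\pi(\ell)}A^{(\ell)}v_\ell+s,\qquad \ell\in[L].\tag{2.1}
$$
The nodes belong to $R$ known communities of sizes $N_1,\dots,N_R$. Let $P_S$ be the projection that averages within communities. HWY's community-based centrality is $Z(\kappa)=(a_N/L)P_S\,s(\kappa)$.

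### 2.3 Multilayer network regression

We include an intercept, as HWY do in their data analysis:
$$
y=\beta_0\mathbf 1+X\beta_X+Z(\kappa)\beta_Z+\varepsilon,\qquad X\in\mathbb R^{N\times P}.
$$
Let $M$ project onto the orthogonal complement of the columns of $(\mathbf 1,X)$, and let $\sigma_y^2$ be the error variance. The standardized least squares coefficient of $Z(\kappa)$ is
$$
T(\kappa)=\frac{\langle u(\kappa),y\rangle}{\sigma_y},\qquad u(\kappa)=\frac{MZ(\kappa)}{\|MZ(\kappa)\|_2},
$$
with $T(\kappa)=0$ if $MZ(\kappa)=0$. Define $T_*(\mathcal K)=\sup_{\kappa\in\mathcal K}|T(\kappa)|$, and write $T_*$ when $\mathcal K=(0,\infty)^d$.

Every $u(\kappa)$ lies in the range $\mathcal E$ of $MP_S$, which has dimension $q\in[R-P-1,R-1]$. Hence $T_*^2\le F:=\|P_{\mathcal E}y\|_2^2/\sigma_y^2$. This is Scheffé's bound, and $F$ is the statistic for testing unrestricted community fixed effects.

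## 3. Theoretical results

### 3.1 Model assumptions

**Assumption 1. (Noise)** The layers, communities and $X$ are nonrandom, and $\varepsilon\sim\mathcal N(0,\sigma_y^2I_N)$ with $\sigma_y$ known.

**Assumption 2. (Dimensions)** $L$, $d$ and $P$ are fixed as $N\to\infty$.

**Assumption 3. (Communities)** $\max_rN_r\le K\min_rN_r$ for a fixed $K$.

Random networks and covariates independent of $\varepsilon$ are covered by conditioning. Assumption 3 allows $R=N$, in which case $Z$ is the layer-averaged centrality of each node.

### 3.2 Choice of units without a spectral gap

Our first result holds in finite samples for every multiplex.

**Theorem 1.** *Suppose Assumption 1 holds, $\beta_Z=0$ and $q\ge2$. For $\alpha,\theta\in(0,1)$, put $b=80NL/\theta$ and $H=(d+1)\log(2b\log b)+\log(1+1/\alpha)$. With probability at least $1-\alpha$,*
$$
T_*^2\le(1-\theta)^{-3}\big(1-e^{-2H/(q-1)}\big)F .
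$$

Since $F\sim\chi^2_q$, replacing $F$ by its $1-\alpha$ quantile gives a critical value of level at most $2\alpha$, however the units were chosen.

The proof treats the eigenvalue as a free variable alongside the $d$ units. This looks wasteful, because the units determine the eigenvalue. The next theorem shows that the resulting exponent $d+1$ is correct.

Divide the nodes into blocks $G_1,\dots,G_Q$ and give each block a type in $[d]$. Let $\mathcal E_c$ be the space of vectors that are constant on each block, vanish outside the blocks of type $c$, and sum to zero. For an integer $m\ge1$, set
$$
m_1=m^2,\qquad m_2=\dots=m_d=m,\qquad \mathcal J=[m_1]\times\dots\times[m_d],
$$
so that $|\mathcal J|=m^{d+1}$.

**Theorem 2.** *Suppose every block has at least $(d+1)m+1$ nodes. Choose any vectors $w_{c,j}\in\mathcal E_c$, for $c\in[d]$ and $j\in[m_c]$, with $\|w_{c,j}\|_\infty<1$. For every $\epsilon\in(0,1)$ there are a multiplex and units $\kappa(\mathbf j)\in(1-\epsilon,1+\epsilon)^d$ such that, for all $\mathbf j\in\mathcal J$,*
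$$
\Big\|\frac{N\,s(\kappa(\mathbf j))}{\mathbf 1^\top s(\kappa(\mathbf j))}-\mathbf 1-\sum_{c=1}^dw_{c,j_c}\Big\|_\infty\le\epsilon .
$$
*When $d=1$, the units $\kappa(j)$ increase with $j$.*

For example, two communities of equal size can exchange ranks $\lfloor(N-2)/4\rfloor^2-1$ times while the coupling weight varies by less than one percent.

We can now give the sharp value. Let $\mathcal K_N=(1-\epsilon_N,1+\epsilon_N)^d$, where $\epsilon_N\in(0,1)$ may tend to zero arbitrarily fast, and put
$$
\Psi_N=R\big(1-N^{-2(d+1)/R}\big).
$$

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\beta_Z=0$.*

*(i) If $R\to\infty$, then $T_*^2\le\{1+o_P(1)\}\Psi_N$ for every sequence of multiplexes. For some sequence, $T_*(\mathcal K_N)^2/\Psi_N\stackrel P\to1$.*

*(ii) If $R$ is fixed, then for some sequence of multiplexes $T_*(\mathcal K_N)^2\ge\{1-o(1)\}F$ for every $y$.*

When $R\ll\log N$, tuning the units can therefore fit as well as unrestricted community fixed effects. When $R\gg\log N$, the sharp critical value is $\sqrt{2(d+1)\log N}$ to first order. Along the extremal sequence in (i), a test using a normal critical value after tuning rejects a true null with probability tending to one.

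With many communities, no other test can avoid this cost if the true units are unknown. Let $\Delta=|\beta_Z|\,\|MZ(\kappa)\|_2/\sigma_y$ be the signal strength at the true $\kappa$. The *risk* of a test is its largest type I error plus its largest type II error over the stated alternatives, with $\beta_0$ and $\beta_X$ unrestricted.

**Theorem 4.** *Suppose Assumptions 1–3 hold and $R\ge\log^4N$. Fix $\epsilon\in(0,1)$.*

*(i) For every sequence of multiplexes, the test that rejects when $T_*^2>(2+\epsilon)(d+1)\log N$ has risk tending to zero against all $\kappa$ and all $\Delta^2\ge2(1+\epsilon)(d+1)\log N$.*

*(ii) For some sequence of multiplexes, every test has risk at least $1-o(1)$ against $\kappa\in\mathcal K_N$ and $\Delta^2=2(1-\epsilon)(d+1)\log N$.*

With known units, $\Delta\to\infty$ would suffice for detection.

### 3.3 Choice of units with a spectral gap

The multiplexes constructed for Theorem 2 have very small spectral gaps. HWY use a gap condition to control measurement error, and a relative version of it also limits the effect of units. Fix $c_0\in(0,1)$ and define
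$$
\mathcal G(\gamma)=\big\{\kappa:\ \lambda_1(\kappa)-\lambda_2(\kappa)\ge\gamma\lambda_1(\kappa),\ \ \|MP_Ss(\kappa)\|_2\ge c_0\big\}.
$$
The second condition prevents $Z$ from being nearly collinear with the other regressors. Both can be checked without looking at $y$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $\beta_Z=0$ and $\gamma=\gamma_N\to0$.*

*(i) For every sequence of multiplexes, $T_*(\mathcal G(\gamma))^2\le\{1+o_P(1)\}\,d\log(1/\gamma)$.*

*(ii) If $\gamma\ge R^{-2}$, then for some sequence $T_*(\mathcal G(\gamma))^2/\{d\log(1/\gamma)\}\stackrel P\to1$.*

The theorem of Davis and Kahan (1970) gives a Lipschitz constant of order $\gamma^{-1}$ and hence the bound $2d\log(1/\gamma)$. Convexity of the leading eigenvalue yields a parametrization with Lipschitz constant of order $\gamma^{-1/2}$.

## 4. An exactly solvable example

The effect of units is not confined to extremal networks. Let $d=L<N$ and $A^{(\ell)}=Nx_\ell x_\ell^\top$, where the $x_\ell$ are positive unit vectors that are constant on communities.

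Summing (2.1) over layers shows that $s(\kappa)$ is a positive combination of the $x_\ell$. Conversely, let $s=\sum_\ell\zeta_\ell x_\ell$ with all $\zeta_\ell>0$. Then (2.1) holds, up to normalization, with
$$
\mu=N,\qquad v_\ell=\frac{s+(N-L)\zeta_\ell x_\ell}{N},\qquad
\kappa_\ell=\frac{(N-L)\zeta_\ell}{(N-L)\zeta_\ell+x_\ell^\top s}.
$$
Every fixed mixture of the layer centralities is thus reached by a change of units of order $1/N$.

Suppose the vectors $Mx_\ell$ are nonzero and orthogonal. Under the null, $T_*^2=\max\{\sum_\ell(g_\ell^+)^2,\sum_\ell(g_\ell^-)^2\}$ for independent standard normal $g_\ell$. Conditioning on their signs, with $\chi^2_0=0$, gives
$$
\Pr(T_*^2>t)=1-2^{-L}\sum_{k=0}^L\binom Lk\Pr(\chi^2_k\le t)\Pr(\chi^2_{L-k}\le t).
$$

| $L$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Rejection probability | 0.12 | 0.21 | 0.42 | 0.84 |

Table 1: Probability that some choice of units makes $Z$ significant at the nominal 5% level, from the formula above with $t=3.84$.

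## 5. Concluding remarks

For the purposes of inference, the units of a multiplex are tuning parameters. They should be fixed before the response is examined, or the critical value should account for them. The constants in Theorem 1 are conservative, and for a given network one can instead simulate the null distribution of $T_*$.

Our results concern identity coupling. In HWY's input-output application the interlayer flows are observed, so a common rescaling leaves $Z$ unchanged. We have not determined the worst case under a gap constraint $\gamma<R^{-2}$, or for unweighted layers.

## Supplementary Material

## S1. Proofs of the results in Section 3

Throughout, $g=\varepsilon/\sigma_y$, and $\|\cdot\|$ is the Euclidean or operator norm. Under the null, $T(\kappa)=\langle u(\kappa),g\rangle$.

### S1.1 Three lemmas

We use the following theorem of Warren (1968). If $n\ge k$, then $n$ real polynomials of degree at most $D\ge1$ in $k$ variables take at most $(4eDn/k)^k$ sign patterns in $\{-1,1\}^n$. Lemma 1 combines it with the random extraction argument of Dudley (1978).

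**Lemma 1.** *Let $p$ be a polynomial map of degree at most $D\ge1$ from $\mathbb R^k$ to a Euclidean space. For $\eta\in(0,1]$, every $\eta$-separated subset of $\{p(x)/\|p(x)\|:p(x)\neq0\}$ has at most $(2b\log b)^k$ points, where $b=80D/\eta$.*

*Proof.* Let the subset have $z^k$ points. We may assume $z\ge e$. A uniformly random hyperplane through the origin separates any two of the points with probability at least $\eta/\pi$. By a union bound, some family of $n=\lceil2\pi k\eta^{-1}\log z\rceil$ hyperplanes separates all pairs and contains none of the points. Warren's theorem gives $z\le4eDn/k\le b\log z$. The function $z/\log z$ increases on $[e,\infty)$ and exceeds $b$ at $2b\log b$, so $z\le2b\log b$. $\square$

**Lemma 2.** *Let $\mathcal U$ be a set of unit vectors in $\mathbb R^n$, $n\ge2$, and let $\alpha,\theta\in(0,1)$. Suppose that for each $j\ge1$ it contains a $\theta^j$-net of size at most $e^{jH_0}$. Put $H=H_0+\log(1+1/\alpha)$. If $g\sim\mathcal N(0,I_n)$, then with probability at least $1-\alpha$,*
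$$
\sup_{u\in\mathcal U}\langle u,g\rangle^2\le(1-\theta)^{-3}\big(1-e^{-2H/(n-1)}\big)\|g\|^2 .
$$

*Proof.* Let $\hat g=g/\|g\|$ and $\psi(t)=(1-e^{-2t/(n-1)})^{1/2}$. For a unit vector $w$, the variable $1-\langle w,\hat g\rangle^2$ has the Beta$(\frac{n-1}2,\frac12)$ law. This law stochastically dominates Beta$(\frac{n-1}2,1)$, so
$$
\Pr\{|\langle w,\hat g\rangle|>\psi(t)\}\le e^{-t}.\tag{S1.1}
$$
Call the points of the first net links of level 1. For $j\ge2$, each point of the $j$th net defines a link of level $j$, namely its difference from a nearest point of the previous net. Links of level $j$ have norm at most $\theta^{j-1}$.

Outside an event of probability $\sum_je^{-j(H-H_0)}=\alpha$, every link $w$ of level $j$ satisfies
$$
|\langle w,\hat g\rangle|\le\theta^{j-1}\psi(jH)\le\theta^{j-1}\sqrt j\,\psi(H),
$$
where the last step uses concavity of $\psi^2$. Every net point is a sum of links of distinct levels, and the net points are dense in $\mathcal U$. Finally, $\sum_j\theta^{j-1}\sqrt j\le(1-\theta)^{-3/2}$ by the Cauchy–Schwarz inequality. $\square$

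The lower bounds use a consequence of (2.1). Define
$$
h(\mu)=\frac{\mu(\mu-L)}{\mu-L+1},\qquad z_c=\frac{h(\mu)}{\kappa_c}.
$$
If node $x$ has no edges or loops outside layer $c\le d$, then
$$
v_{x\ell}=\frac{s_x}{\mu}\ \ (\ell\ne c),\qquad v_{xc}=\frac{\mu-L+1}{\mu}\,s_x,\qquad (A^{(c)}v_c)_x=z_cv_{xc}.\tag{S1.2}
$$

The next lemma is the main step toward Theorem 2. It produces $m^2$ independent functions of the units from only $O(m)$ nodes.

**Lemma 3.** *Let $\tau>0$ and $\epsilon\in(0,1)$. For $r\in[Q]$, let $c(r)\in[d]$ and $f_r:[m_{c(r)}]\to\mathbb R$ be given. There exist a multiplex $(\bar A^{(\ell)})$ on $(d+1)m+1$ nodes, a node $o$, symmetric matrices $W_r$, and units $\kappa(\mathbf j)\in(1-\epsilon,1+\epsilon)^d$ with the following properties. First, $\|\bar A^{(\ell)}-\tau e_oe_o^\top\|\le\epsilon$ for all $\ell$. Second, at $\kappa(\mathbf j)$,*
$$
\big|v_1^\top W_rv_1/v_{o1}^2-f_r(j_{c(r)})\big|\le\epsilon\qquad(r\in[Q],\ \mathbf j\in\mathcal J).
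$$
*When $d=1$, the units increase with $j$.*

*Proof.* **Step 1: a family of multiplexes.** We use three kinds of nodes.

- The root $o$ has a loop of weight $\tau_\ell$ in layer $\ell$.
- For each $c\in[d]$, a path $(c,0),(c,1),\dots,(c,m-1),o$ has edges of weight $\nu$ in layer $c$.
- Each leaf $k\in[m]$ has a loop of weight $b_k$ in every layer, and an edge of weight $\eta$ to $o$ in layer 1.

Collect these weights in a vector $\vartheta$. By (S1.2), the entries along a path obey a three-term recurrence. Hence
$$
v_{(c,i),\ell}=U_i(z_c/\nu)\,v_{(c,0),\ell},\qquad 0\le i<m,\ \ell\in[L],\tag{S1.3}
$$
where $U_0=1$, $U_1(x)=x$ and $U_{i+1}=xU_i-U_{i-1}$.

Put $\rho_x=v_{x1}/v_{o1}$, and let $\mathcal F$ be the space of functions $\kappa\mapsto\rho^\top W\rho$ with $W$ symmetric. Since $\rho_o=1$ and $\deg U_i=i$, this space contains
$$
\rho_{(c,0)}\,z_c^i\quad\text{and}\quad\rho_{(1,0)}\,\rho_k\,z_1^i,\qquad c\in[d],\ k\in[m],\ 0\le i<m.\tag{S1.4}
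$$

**Step 2: a nonzero Wronskian.** Allow real weights for the moment. Let $\Omega$ be the open set of $(\vartheta,\kappa)$ where the top eigenvalue is simple, $\mu>L$, $v_{o1}\ne0$ and $\partial\mu/\partial\kappa_1>0$. It contains the positive orthant.

On $\Omega$, the functions $(\mu,z_2,\dots,z_d)$ are local analytic coordinates for $\kappa$. Let $\partial$ denote differentiation in $\mu$ with $z_2,\dots,z_d$ and $\vartheta$ fixed. Let $\mathcal W$ be the Wronskian, with respect to $\partial$, of the $m^2$ functions $\rho_kz_1^i$. It is analytic on $\Omega$. We claim that it does not vanish identically on the positive orthant. By continuity, it suffices to find a nonzero value at a point of $\Omega$ in the closure of that orthant.

Take $\tau_1=1$, $\tau_2=\dots=\tau_L=\nu=0$, and distinct $b_k\in(0,1/L)$. First let $\eta=0$ and $\kappa=t\mathbf 1$, so that all nodes are decoupled. The top eigenvalue of $B+I$ is at least $L+t/L$ on the root, equals $L+tb_k$ on leaf $k$, and equals $L$ elsewhere. These points therefore lie in $\Omega$. Equation (S1.2) at the root gives $h(\mu)=t$. Thus all $z_c=1$, and the ray $\kappa=t\mathbf 1$ is an integral curve of $\partial$.

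For small $\eta$ and for $\kappa$ near a point of this ray, the equations at the leaves and at the root give
$$
\rho_k=\eta\varphi_k,\qquad z_1=1+\eta^2\varphi,\qquad \varphi=\sum_k\varphi_k,
$$
where
$$
\varphi_k=\kappa_1\Big[\big(\mu I_L-J_L-b_k\operatorname{diag}(\kappa_{\pi(\ell)})\big)^{-1}\Big]_{11}.
$$
By column operations, $\mathcal W$ is a power of $\eta$ times the Wronskian $\widetilde{\mathcal W}$ of the functions $\varphi_k\varphi^i$. The latter is continuous at $\eta=0$. On the ray, with $\eta=0$ and $x=\mu-L$, diagonalizing $J_L$ gives
$$
\varphi_k=\frac1L\cdot\frac{x+L}{(1-b_k)x+1-Lb_k}+\frac{L-1}{L}\cdot\frac{x}{(1-b_k)x+1}.
$$
The first term has its pole in $(-1,0)$. The second has a simple pole at $x_k=-1/(1-b_k)<-1$, where every other $\varphi_{k'}$ is regular.

Consider a nontrivial combination $\sum a_{ki}\varphi_k\varphi^i$, and choose a nonzero coefficient $a_{ki}$ with $i$ largest. Its term has a pole of order $i+1$ at $x_k$, while every other term has order at most $i$ there. These rational functions are therefore linearly independent. So $\widetilde{\mathcal W}\ne0$ somewhere on the ray, and $\mathcal W\ne0$ there for small $\eta>0$. This proves the claim.

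**Step 3: interpolation.** By analyticity, $\mathcal W\neq0$ on a dense subset of the positive orthant. Choose $(\vartheta,\kappa^0)$ in this subset with $\kappa^0\in(1-\epsilon,1+\epsilon)^d$. Take each $\tau_\ell$ so close to $\tau$, and the other weights so small, that the first assertion of the lemma holds.

Let $(\mu^0,z_2^0,\dots,z_d^0)$ be the coordinates of $\kappa^0$. Work in a coordinate box around it, inside $(1-\epsilon,1+\epsilon)^d$, on which
$$
\big|\rho_{(c,0)}(\kappa)/\rho_{(c,0)}(\kappa^0)-1\big|\,\max_{r,j}|f_r(j)|\le\epsilon\qquad(c\in[d]).
$$
The second family in (S1.4) is linearly independent on the segment where $z_c=z_c^0$ for all $c\ge2$. Its evaluation matrix is therefore invertible at some points $\mu_1<\dots<\mu_{m^2}$ of that segment. For each $r$ with $c(r)=1$, choose $\Phi_r\in\mathcal F$ taking the value $f_r(j)$ at the $j$th point.

For each $c\ge2$, choose distinct numbers $z_{c,1},\dots,z_{c,m}$ near $z_c^0$. Let $\kappa(\mathbf j)$ have coordinates $(\mu_{j_1},z_{2,j_2},\dots,z_{d,j_d})$. If the numbers are near enough, continuity gives $|\Phi_r(\kappa(\mathbf j))-f_r(j_1)|\le\epsilon$ for the functions already chosen.

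For $c=c(r)\ge2$, take $\Phi_r=p_r(z_c)\,\rho_{(c,0)}/\rho_{(c,0)}(\kappa^0)$, where the polynomial $p_r$ has degree below $m$ and $p_r(z_{c,j})=f_r(j)$. This function lies in $\mathcal F$ by (S1.4), and it has the required accuracy by the choice of the box. Let $W_r$ represent $\Phi_r$. When $d=1$, the units increase because $\mu$ increases with $\kappa$. $\square$

### S1.2 Proof of Theorem 1

Consider
$$
p(\kappa,\lambda)=MP_S(\mathbf 1_L^\top\otimes I_N)\operatorname{adj}\{\lambda I-B(\kappa)\}\mathbf 1_{NL}.
$$
This is a polynomial map from $\mathbb R^{d+1}$ to $\mathcal E$ of degree at most $NL$. At $\lambda=\lambda_1(\kappa)$, the adjugate is a positive multiple of $vv^\top$. Hence $p$ is a positive multiple of $MZ(\kappa)$ there.

By Lemma 1, a maximal $\theta^j$-separated subset of $\{u(\kappa)\}$ has at most
$$
(2b^j\log b^j)^{d+1}\le(2b\log b)^{j(d+1)}
$$
points. It is a $\theta^j$-net. Apply Lemma 2 in $\mathcal E$ to $P_{\mathcal E}g$. $\square$

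### S1.3 Proof of Theorem 2

Let $c(r)$ be the type of $G_r$, and let $t_r(j)>0$ be the value of $\mathbf 1+w_{c(r),j}$ on $G_r$. Apply Lemma 3 with $f_r=-1/t_r$, $\tau=\min_r|G_r|$ and a small tolerance $\epsilon'\le\epsilon$. Write $\bar v$ and $\bar s$ for the eigenvector and layer sum of the resulting multiplex.

Choose matrices $O_r$ with $N$ rows and $(d+1)m+1$ orthonormal columns supported on $G_r$, such that $O_re_o=\mathbf 1_{G_r}/\sqrt{|G_r|}$. For $\xi>0$ define
$$
A^{(\ell)}=\sum_rO_r\bar A^{(\ell)}O_r^\top+\xi\,1\{\ell=1\}\Big(\sum_rO_rW_rO_r^\top+\frac1N\mathbf 1\mathbf 1^\top\Big).
$$
Entries within $G_r$ differ from $\tau/|G_r|$ by at most $\epsilon'+O(\xi)$. Entries between blocks equal $\xi/N$ in layer 1 and zero otherwise. So this is a connected multiplex when $\epsilon'$ and then $\xi$ are small enough.

Fix $\mathbf j$. At $\xi=0$, the matrix $B(\kappa(\mathbf j))$ is an orthogonal sum of $Q$ copies of the small supra-adjacency matrix and a part with eigenvalues at most $L-1$. Its top eigenspace has the orthonormal basis $(O_r\bar v_\ell)_{\ell\in[L]}$, $r\in[Q]$. Since $O_r^\top\mathbf 1=\sqrt{|G_r|}\,e_o$, the perturbation compressed to this space equals
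$$
\xi\kappa_1\bar v_{o1}^2\big\{\operatorname{diag}(\Phi_r)+\omega\omega^\top\big\},
$$
where $\omega_r=\sqrt{|G_r|/N}$ and $\Phi_r=\bar v_1^\top W_r\bar v_1/\bar v_{o1}^2$.

The matrix in braces has positive off-diagonal entries. Its top eigenvalue is therefore simple, with a positive eigenvector $\zeta$. By first-order perturbation theory for a multiple eigenvalue (Kato, 1976, Chapter II), the direction of $s(\kappa(\mathbf j))$ tends to that of $\sum_r\zeta_rO_r\bar s$ as $\xi\downarrow0$.

Now let $\epsilon'\downarrow0$, and abbreviate $t_r=t_r(j_{c(r)})$. The small multiplex tends to one whose top eigenvalue is simple with eigenvector supported on the root, so $\bar s/\bar s_o\to e_o$. The matrix in braces tends to $\omega\omega^\top-\operatorname{diag}(1/t_r)$. Because each $w_{c,j}$ sums to zero, $\sum_r\omega_r^2t_r=1$. The positive vector $(\omega_rt_r)_r$ therefore lies in the kernel of this limit and is its top eigenvector.

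The limiting direction of $s$ is thus $\sum_rt_r\mathbf 1_{G_r}=\mathbf 1+\sum_cw_{c,j_c}$. Since $\mathcal J$ is finite, one choice of $\epsilon'$ and then $\xi$ works for all $\mathbf j$. $\square$

### S1.4 Proof of Theorem 3

(i) The function $(x,H)\mapsto x(1-e^{-2H/x})$ is increasing in both arguments and homogeneous of degree one. Multiplying either argument by $1+o(1)$ thus multiplies its value by $1+o(1)$. The upper bound follows from Theorem 1 with $\theta=\alpha=1/\log N$, because $q\sim R$, $F/q\stackrel P\to1$ and $H\sim(d+1)\log N$.

For the lower bound we add one vector from each of $d$ random lists, as in superposition coding (Joseph and Barron, 2012).

**Step 1: storing the lists.** Merge the communities into $Q=\min(R,\lceil\log^4N\rceil)$ blocks, each containing at least $\lfloor R/Q\rfloor$ of them. Each block has at least $N/(2KQ)$ nodes, so Theorem 2 applies with $m=N^{1-o(1)}$.

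Put $q_0=\lfloor Q/(d+1)\rfloor-P-1$. Give each type $c\ge2$ exactly $q_0+P+1$ blocks, and give type 1 the rest. Choose subspaces $\mathcal E_c'\subset\mathcal E_c$ orthogonal to the columns of $X$, with dimensions $q_1=2q_0$ and $q_c=q_0$ for $c\ge2$. They are mutually orthogonal and fixed by $MP_S$. Their total dimension is $q_+=(d+1)q_0\sim Q$.

Given any unit vectors $e_{c,j}\in\mathcal E_c'$, $j\in[m_c]$, apply Theorem 2 to $w_{c,j}=\frac12\sqrt{q_c/q_+}\,e_{c,j}$ with small enough tolerance. We obtain a multiplex and units $\kappa(\mathbf j)\in\mathcal K_N$ such that
$$
\Big\|u(\kappa(\mathbf j))-\sum_c\sqrt{q_c/q_+}\;e_{c,j_c}\Big\|\le\frac1N\qquad(\mathbf j\in\mathcal J).\tag{S1.5}
$$

**Step 2: choosing the lists.** Draw the $e_{c,j}$ independently and uniformly. For $r\in(0,1)$, the cap $\{x_1\ge r\}$ of the unit sphere in $\mathbb R^n$ has probability at least $(1-r^2)^{n/2}/(2n)$. This follows by projecting the cap onto its base.

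Put $m'=m/\log^5N$ and define $r$ by $1-r^2=(m')^{-2/q_0}$. Let $g_c$ be the projection of $g$ onto $\mathcal E_c'$. Given $g$, the events $\langle e_{c,j},g\rangle\ge r\|g_c\|$, $j\in[m_c]$, are independent. Since $m_c=m^{q_c/q_0}$, their probabilities sum to at least $\log^5N/(2Q)\to\infty$. With probability tending to one, at least one occurs for every $c$. By Fubini's theorem, the same holds for some nonrandom choice of the lists.

For that choice, (S1.5) and $\|g_c\|^2/q_c\stackrel P\to1$ give
$$
T_*(\mathcal K_N)^2\ge\{1-o_P(1)\}\,q_+\big\{1-(m')^{-2(d+1)/q_+}\big\}.
$$
If $Q=R$, the right side is $\{1-o_P(1)\}\Psi_N$ by the opening remark. If $Q<R$, it and $\Psi_N$ are both asymptotic to $2(d+1)\log N$.

(ii) Take the communities as blocks, all of type 1, so that $m\asymp N$ and $M\mathcal E_1=\mathcal E$. Choose the $m^2$ vectors $w_{1,j}$ so that the directions of $Mw_{1,j}$ form an $o(1)$-net of the unit sphere of $\mathcal E$. With small enough tolerance in Theorem 2, the vectors $u(\kappa(\mathbf j))$ also form such a net. The claim follows. $\square$

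### S1.5 Proof of Theorem 4

(i) The type I error tends to zero by Theorem 3, since $\Psi_N\le2(d+1)\log N$. At the true units, $T(\kappa)\sim\mathcal N(\pm\Delta,1)$, so the type II error tends to zero uniformly.

(ii) Use Step 1 of Section S1.4, where now $q_c\asymp\log^4N$. By (S1.1) with $t=5\log N$ and a union bound, the lists can be chosen so that
$$
\max_{j\ne j'}|\langle e_{c,j},e_{c,j'}\rangle|=O(\log^{-3/2}N).
$$
Draw $\mathbf j$ uniformly from $\mathcal J$. Choose the coefficients so that $y/\sigma_y$ has mean $\Delta u(\kappa(\mathbf j))$, and compare this mixture with the null of mean zero. By (S1.5), replacing the mean by $\sum_c\Delta_ce_{c,j_c}$ changes the mixture by $o(1)$ in total variation. Here
$$
\Delta_c^2=\Delta^2q_c/q_+\sim2(1-\epsilon)\log m_c .
$$
The likelihood ratio is then a product of factors that are independent under the null:
$$
\Lambda_c=\frac1{m_c}\sum_j\exp\big(\Delta_c\langle e_{c,j},g\rangle-\Delta_c^2/2\big).
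$$

We use the standard truncated second moment method (see Arias-Castro, Candès and Plan, 2011). Let $a=\log^{1/4}N$. Obtain $\tilde\Lambda_c$ by keeping only the terms with $\langle e_{c,j},g\rangle\le\Delta_c+a$. Then $E\tilde\Lambda_c=\Pr\{\mathcal N(0,1)\le a\}\to1$, and
$$
E\tilde\Lambda_c^2\le m_c^{-1}e^{\Delta_c^2/2+a\Delta_c}+\max_{j\ne j'}\exp\big(\Delta_c^2\langle e_{c,j},e_{c,j'}\rangle\big)=1+o(1).
$$
Thus $\tilde\Lambda_c\to1$ in $L_2$. Also $E|\Lambda_c-\tilde\Lambda_c|=1-E\tilde\Lambda_c\to0$. Hence $\prod_c\Lambda_c\to1$ in $L_1$, and the total variation distance between the mixture and the null tends to zero. $\square$

### S1.6 Proof of Theorem 5

(i) We use the parametrization of a monotone map due to Minty (1962). The same idea underlies the approximation of convex bodies in Dudley (1974).

Up to a positive factor, $B(\kappa)$ equals $\hat B=\sum_{c=0}^d\omega_cB_c$, where $\omega$ lies in the probability simplex. Here $B_0$ is the coupling matrix and $B_c$ contains the layers of class $c$, each scaled to have norm one. Classes whose layers all vanish are omitted. By nonnegativity, the top eigenvalue of $\hat B$ is at least $\max_c\omega_c\ge1/(d+1)$. On $\mathcal G(\gamma)$ its gap is therefore at least $\gamma/(d+1)$.

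Put $t=(v^\top B_cv)_c$, whose entries lie in $[0,1]$. For two points of $\mathcal G(\gamma)$, distinguished by primes,
$$
\begin{aligned}
\langle\omega-\omega',t-t'\rangle
&=(v^\top\hat Bv-v'^\top\hat Bv')+(v'^\top\hat B'v'-v^\top\hat B'v)\\
&\ge\frac{2\gamma}{d+1}\big(1-\langle v,v'\rangle^2\big)\ \ge\ \frac{\gamma}{d+1}\|v-v'\|^2 ,
\end{aligned}
$$
where the last step uses $\langle v,v'\rangle\ge0$.

Let $x$ be the projection of $\omega+t$ onto $\mathbf 1^\perp$. Since $\omega-\omega'\perp\mathbf 1$, the left side is at most $\|x-x'\|^2/4$. Also $\|u-u'\|\le2\sqrt L\,\|v-v'\|/c_0$. Hence
$$
\|u-u'\|\le C\gamma^{-1/2}\|x-x'\|,
$$
where $C$ depends only on $d$, $L$ and $c_0$.

The points $x$ lie in a bounded set of dimension at most $d$. So the set of regressors contains an $\eta$-net of size at most $\{C'/(\eta\sqrt\gamma)\}^d$ for each $\eta\le1$. Apply Lemma 2 in $\mathbb R^N$ with $\theta=\alpha=1/\log(1/\gamma)$. Then $2H\sim d\log(1/\gamma)$, and the bound is at most $(1-\theta)^{-3}\,2H\,\|g\|^2/(N-1)$. This proves (i).

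(ii) We build many small components whose leading eigenvalues touch a common envelope, and then couple them weakly.

**Step 1: the envelope.** Take the multiplex in Step 1 of Lemma 3 with two non-root nodes per path, no leaves, and $\nu=\tau_\ell=1$. Denote its layers by $\bar A^{(\ell)}$, its leading eigenpair by $(\lambda^0,\bar v)$, and its layer sum by $\bar s$. By (S1.3), $\bar v_{(c,1),\ell}=z_c\bar v_{(c,0),\ell}$ in every layer.

The Jacobian of $\log\kappa\mapsto\log z$ is $\mathbf 1w^\top-I$, where $w$ is the gradient of $\log h(\mu)$. On the ray $\kappa=t\mathbf 1$, it is invertible wherever $h(\mu)/t$ has nonzero derivative. This ratio tends to $\|\sum_\ell\bar A^{(\ell)}\|$ as $t\downarrow0$. As $t\to\infty$ it tends to $\max_\ell\|\bar A^{(\ell)}\|$, which is strictly smaller by irreducibility. So the Jacobian is invertible somewhere.

Thus $\kappa$ is a continuous function of $z$ on a closed cube centered at some $z^0$. On this cube, the entries of $\bar v$ are bounded away from zero. The spectral gap and $\lambda^0-(L-1)$ are both at least some $\delta_0>0$.

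**Step 2: the components.** Put
$$
\iota=\frac1{\log(1/\gamma)},\qquad m=\lfloor\iota^2\gamma^{-1/2}\rfloor,\qquad \Gamma=(\iota/m)^2\sim\gamma/\iota^2 .
$$
Let $z_{c,j}=z_c^0+j\iota/m$ for $j\in[m]$. For $\mathbf j\in[m]^d$, let $\kappa(\mathbf j)$ have coordinates $(z_{c,j_c})_c$.

Let $\Pi_{c,j}$ have as its $2d$ orthonormal columns the vector
$$
(e_{(c,0)}+z_{c,j}e_{(c,1)})\big/(1+z_{c,j}^2)^{1/2}
$$
and the coordinate vectors of the other nodes. Component $(c,j)$ has the nonnegative layers $\Pi_{c,j}^\top\bar A^{(\ell)}\Pi_{c,j}$. Its supra-adjacency matrix is the compression of the one in Step 1 to the range of $I_L\otimes\Pi_{c,j}$.

At $\kappa(\mathbf j)$, the vector $\bar v$ lies in that range if $j=j_c$. The component then has top eigenvalue $\lambda^0$, and by interlacing its other eigenvalues are at most $\lambda^0-\delta_0$. If $j\ne j_c$, the squared distance from $\bar v$ to the range is at least a constant times $\Gamma(j-j_c)^2$. All eigenvalues of the component are then at most $\lambda^0-c_1\Gamma(j-j_c)^2$, for a constant $c_1>0$.

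Let $\omega_r$ be the normalized indicator of community $r$. Since $\sum_r\|(I-M)\omega_r\|^2\le P+1$, at least half the communities satisfy $\|(I-M)\omega_r\|^2\le2(P+1)/R$. The components have $2d^2m=o(R)$ nodes in total. Embed their direct sum in $\mathbb R^N$ by sending each coordinate vector to a different such $\omega_r$. The resulting supra-adjacency matrix $B^0$ acquires only additional eigenvalues that are at most $L-1$.

**Step 3: weak coupling.** Let $a$ be the sum of the embedded root vectors of all components. Add $\xi aa^\top$ to layer 1, with $\xi=\gamma/\iota$, so that $\gamma\ll\xi\ll\Gamma$. Regard $a$ as a vector in $\mathbb R^{NL}$ supported on layer 1.

At $\kappa(\mathbf j)$, write $a=a_0+a_1$, where $a_0$ is the projection onto the top eigenspace of $B^0$. The vector $a_0$ is $\bar v_{o1}$ times the sum of the unit leading eigenvectors of the $d$ components $(c,j_c)$. Interlacing and the Rayleigh principle give
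$$
\lambda_2\le\lambda^0,\qquad \lambda_1\ge\lambda^0+\kappa_1\xi\|a_0\|^2 .
$$
Also $\lambda_1=O(1)$, because $\xi\|a\|^2=\xi dm\to0$. The relative gap thus exceeds $2\gamma$ for large $N$.

Let $G=(\lambda_1I-B^0)^{-1}$. Each component contributes a unit vector to $a$. By Step 2, for $k=1,2$,
$$
a_1^\top G^ka_1\le d\,\delta_0^{-k}+2d\sum_{i\ge1}(c_1\Gamma i^2)^{-k}=O(\Gamma^{-k}).
$$
The eigenvalue equation for the rank-one perturbation is
$$
1=\kappa_1\xi\Big\{\frac{\|a_0\|^2}{\lambda_1-\lambda^0}+a_1^\top Ga_1\Big\},
$$
so $\lambda_1-\lambda^0=O(\xi)$. The leading eigenvector is proportional to $a_0+(\lambda_1-\lambda^0)Ga_1$, and the second term has norm $O(\xi/\Gamma)=o(1)$. These estimates are uniform in $\mathbf j$. Adding a sufficiently small constant to all entries of layer 1 makes the multiplex connected and preserves the conclusions at the finitely many $\kappa(\mathbf j)$.

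**Step 4: the maximum.** Let $\bar s^0$ be the value of $\bar s$ at $z^0$. Let $e_{c,j}$ be the normalization of $\Pi_{c,j}^\top\bar s^0$, embedded on component $(c,j)$. These vectors are orthonormal, and $\|MP_Se_{c,j}-e_{c,j}\|=O(R^{-1/2})$. Since $\iota\to0$, Step 3 gives, uniformly in $\mathbf j$,
$$
\Big\|MP_Ss(\kappa(\mathbf j))-\frac{\|\bar s^0\|}{\sqrt d}\sum_ce_{c,j_c}\Big\|=o(1).
$$
As $\|\bar s^0\|\ge1>c_0$, every $\kappa(\mathbf j)$ belongs to $\mathcal G(\gamma)$ for large $N$. Moreover, $u(\kappa(\mathbf j))$ differs from $d^{-1/2}\sum_ce_{c,j_c}$ by a nonrandom vector of norm $o(1)$. The largest absolute inner product of these $m^d$ error vectors with $g$ is $o_P(\sqrt{\log m})$. Therefore
$$
T_*(\mathcal G(\gamma))\ge\frac1{\sqrt d}\sum_c\max_j\langle e_{c,j},g\rangle-o_P(\sqrt{\log m})=\{1+o_P(1)\}\sqrt{2d\log m}.
$$
Since $2\log m\sim\log(1/\gamma)$, this and part (i) complete the proof. $\square$
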